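# Universal Prediction of Individual Sequences in the Presence of Noise with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence is to be predicted from its noisy past, nearly as well as the best of $N$ arbitrary experts. The known methods need an estimate of the clean symbol that is unbiased given the past, and in general none exists when the noise has memory. We determine what can be achieved for bounded sequences, squared loss and Gaussian noise with arbitrary covariance. For stationary noise, sublinear regret against every finite class is possible if and only if the noise is ergodic. If the noise has a spectral density $S$, sublinear regret against every class of subexponential size is possible if and only if $\int\ln S>-\infty$, the Kolmogorov–Szegő condition. For every nonsingular covariance matrix, an explicit formula gives the minimax regret up to a power of the logarithm of the horizon $n$. In this sense the regret is $\ln N$ for ARMA noise, $n^{\alpha}(\ln N)^{1-\alpha}$ for long-range dependent noise, and $\min\{n,\sqrt n\ln N\}$ for band-limited noise. The results also apply to filtering. The positive results extend to binary sequences under bounded convex losses and the logarithmic loss, and to binary burst noise.

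## 1 Introduction

An arbitrary deterministic sequence $x_1,x_2,\ldots$ is to be predicted one symbol at a time. At time $t$ the predictor has seen only the noisy values $Y_s=x_s+R_s$, $s<t$, but its loss is measured against the clean value $x_t$. It is given $N$ experts, which are arbitrary functions of the same noisy past, and it should do nearly as well as the best of them on every sequence.

Weissman and Merhav [18] proposed this problem as the beginning of an individual-sequence counterpart to classical filtering theory. They substitute an unbiased estimate of $x_t$ into the loss and run an expert algorithm on the estimated losses. Since their noise components are independent, the estimation errors form a martingale. The same principle underlies later work on discrete filtering [19], linear filtering [8], [12], and learning from noisy losses [2], [15]. Recent work on filtering with lookahead [20] also assumes a memoryless channel.

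The classical theory of Wiener and Kolmogorov, however, concerns colored processes, and there this principle breaks down. If $R_t=R_{t-1}/2+W_t$ with white $W$, then the law of $Y_t$ given the past depends on the signal only through $x_t-x_{t-1}/2$. No function of the data is conditionally unbiased for $x_t$. The results we know of for dependent noise restrict the experts, for example to sliding-window denoisers [21] or to affine estimators [6]. The closest work on arbitrary experts without the martingale property is that of Ordentlich [13]. He combines two noncausal denoisers on a memoryless binary channel by first adding a little extra noise.

We ask which noise processes permit competition with arbitrary experts, and at what price. For stationary Gaussian noise there are two exact criteria. Finite classes can be matched precisely when the noise is ergodic. Among noises with a spectral density, classes of size $e^{o(n)}$ can be matched precisely when the noise is not determined by its own past. Thus perfectly predictable noise is an obstacle to universal prediction. A signal with the same spectrum as the noise can carry a codeword that describes its own future, and a few bits of advice decide whether that codeword can be decoded. We also show that, for every covariance matrix, this mechanism and the usual $\ln N$ term account for all of the regret, up to logarithmic factors.

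Several known ideas are used. The passage to a Bayesian problem follows [1], and the use of the information gained about the best expert follows [10], [16]. Lemma 8 is a form of de Bruijn's identity for relative entropy, as in [17]. The jump in the estimation error of a random code is studied in [11], and the square-root scale of coding thresholds in [14]. Our substitute for the unbiased estimator, Lemma 5, is related in spirit to the added noise of [13].

Section 2 states the main results and presents the general approach. Section 3 applies the approach to binary burst noise. Section 4 treats Gaussian noise and proves the main theorems. No attempt is made to optimize constants or powers of logarithms.

## 2 Main Results and General Approach

We consider two channels. In the *Gaussian* channel, $x^n\in[-1,1]^n$ and $Y_t=x_t+R_t$, where $R$ is centered Gaussian. In the *binary* channel, $x^n\in\{0,1\}^n$ and $Y_t=x_t\oplus R_t$. The law of the noise is known.

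A predictor or expert $F$ is a sequence of measurable functions $F_t(y^{t-1})\in[-1,1]$. Its expected loss is $L_F(x^n)=E\sum_{t\le n}(x_t-F_t(Y^{t-1}))^2$. As in [18], the minimax regret is

$$V(N,n)=\sup_{|\mathcal F|\le N}\ \inf_P\ \sup_{x^n}\Big[L_P(x^n)-\min_{F\in\mathcal F}L_F(x^n)\Big].$$

We write $V^{\rm f}(N,n)$ for the same quantity in filtering, where $P_t$ and $F_t$ may also use $Y_t$. Entropies are in nats.

**Theorem 1** *Let the noise be stationary and Gaussian, with positive variance.*

*(a) If its spectral measure has no atoms (equivalently, if it is ergodic), then $V(N,n)=o(n)$ for every fixed $N$. Otherwise $\liminf_n V(2,n)/n>0$.*

*(b) Suppose that it has a spectral density $S$. If*

$$\int_{-\pi}^{\pi}\ln S(\omega)\,d\omega>-\infty, \tag{1}$$

*then $V(N_n,n)=o(n)$ whenever $\ln N_n=o(n)$. If (1) fails, there is a sequence with $\ln N_n=o(n)$ and $\liminf_n V(N_n,n)/n>0$.*

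The quantitative result does not need stationarity. For an integer interval $J=(a,b]\subset[1,n]$, consider the vector

$$\big(E[R_t\mid R^b]-E[R_t\mid R^a]\big)_{b<t\le n},$$

where $R^b=(R_1,\ldots,R_b)$. It records what the noise in $J$ newly reveals about later noise. Let $\kappa_1(J)\ge\kappa_2(J)\ge\cdots$ be the eigenvalues of its covariance matrix, padded with zeros. Define

$$\phi_J(m)=\max_{d\ge1}\ \min\Big\{1,\frac m{\sqrt d}\Big\}\sum_{i\le d}\kappa_i(J),\qquad \Psi_n(M)=M+\max\sum_J\phi_J(m_J). \tag{2}$$

The last maximum is over families of disjoint intervals $J$ and positive integers $m_J$ with $\sum_J m_J\le M$.

**Theorem 2** *Let $R^n$ be centered Gaussian with any nonsingular covariance matrix whose diagonal entries are at most $\sigma^2$, where $\sigma\ge1$. Let $n\ge3$, $2\le N\le2^n$ and $M=\lfloor\log_2N\rfloor$. Then*

$$\frac{c}{\ln n}\,\Psi_n(M)\ \le\ V(N,n)\ \le\ C(\ln n)^7\,\Psi_n(M),$$

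*where $c,C>0$ depend only on $\sigma$.*

In the next statement, $\approx$ means equality up to constants and powers of $\ln n$, for large $n$ and uniformly in $2\le N\le2^n$. The $w_t$ are independent standard Gaussians.

**Corollary 3**

1. *If $R_t=\sum_{k\ge0}a_kw_{t-k}$ is nonzero and $\sum_k ka_k^2<\infty$, as for ARMA noise, then $V\approx\ln N$.*
2. *If $S(\omega)=|1-e^{i\omega}|^{-\alpha}$ with $0<\alpha<1$, then $V\approx n^\alpha(\ln N)^{1-\alpha}$.*
3. *If $S$ is bounded, is not almost everywhere zero, and vanishes on an interval, then $V\approx\min\{n,\sqrt n\ln N\}$.*
4. *If $R_t=w_t+w_{t-k}/2$, then $V\approx\min\{n,\sqrt k\ln N\}$, uniformly in $1\le k\le n/2$.*

All upper bounds below are proved for $V^{\rm f}$, and all lower bounds for $V$. By (5), the three statements therefore also hold with $V^{\rm f}+\ln N$ in place of $V$.

### A. Replacing the Loss Estimator

A *prior* is a joint law of an index $\Theta\in\{1,\ldots,N\}$ and a clean sequence $X^n$, independent of the noise. Write $\|\xi\|=(E\xi^2)^{1/2}$, and put

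$$D_t\xi=E[\xi\mid\Theta,Y^t]-E[\xi\mid Y^t],\qquad \iota(s,t)=I(\Theta;Y^t\mid Y^s)\quad(s\le t),$$

where $Y^s$ is empty for $s\le0$. The operator $D_t$ is a linear contraction of $L^2$. In both channels $|D_tX_t|=|D_tR_t|$. By the chain rule, $\iota$ is additive over adjacent intervals, and

$$\iota(0,n)\le\ln N. \tag{3}$$

The following two lemmas are proved in Appendix A. The first turns the problem into one about priors.

**Lemma 4** *For the binary channel, and for the Gaussian channel with nonsingular covariance,*

$$V(N,n)=\sup_{\rm priors}\sum_{t\le n}\|D_{t-1}X_t\|^2,\qquad V^{\rm f}(N,n)=\sup_{\rm priors}\sum_{t\le n}\|D_tR_t\|^2, \tag{4}$$

$$V(N,n)\le2V^{\rm f}(N,n)+4\ln N. \tag{5}$$

*The inequalities "$\ge$" in (4) also hold for singular covariance. They remain valid if both terms of $D_t$ are further conditioned on a "public" variable $\Omega$, provided that $(\Omega,\Theta,X^n)$ is independent of the noise.*

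It thus suffices to show that $\Theta$ adds little to what the observations say about $R_t$. The next lemma shows this for certain functions of the noise, namely the likelihood ratios of changes that an observer could simulate by further corrupting the recent data.

**Lemma 5** *Let $s<t$. Let $\Delta$ be a sequence independent of $(\Theta,X,R)$ that vanishes up to time $s$. Let $\rho\ge0$ be such that the law of $(\Theta,X,R)$ under $\rho\,dP$ equals the law of $(\Theta,X,R+\Delta)$ under $P$, with addition modulo 2 in the binary case. Then for all $\beta\ge1$ and $p\ge2$,*

$$\|D_t\rho\|^2\le16\beta^2\,\iota(s,t)+2\beta^{2-p}E\rho^p.$$

*If $\rho\le\beta$, the last term can be omitted.*

For binary sequences, the squared loss controls other losses. This includes the logarithmic loss, which was not covered in [18].

**Corollary 6** *In the setting of Lemma 4, let the clean sequence be binary and let the loss be convex in the prediction $z\in[0,1]$. If the loss takes values in $[0,B]$, its minimax regret is at most $B\sqrt{nV(N,n)}$. For the logarithmic loss, it is at most $nH_{\rm b}\big(\sqrt{V(N,n)/n}\big)$ whenever $V(N,n)\le n/4$, where $H_{\rm b}$ is the binary entropy function.*

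*Proof:* The minimax argument of Appendix A applies, since the set of sequences is finite. For the logarithmic loss, use predictors bounded away from 0 and 1, and discard expert–sequence pairs with infinite expected loss. The regret is then at most the supremum over priors of

$$\sum_tE\big[\Phi(q_t)-\Phi(q_t+D_{t-1}X_t)\big],$$

where $q_t=E[X_t\mid Y^{t-1}]$ and $\Phi(q)$ is the Bayes risk of a Bernoulli($q$) bit. In the first case $\Phi$ is $B$-Lipschitz. In the second, $|\Phi(q)-\Phi(q')|\le H_{\rm b}(|q-q'|)$. Apply Jensen's inequality and (4). □

## 3 Binary-Valued Noise: Bursts

Let $(e_j)$ be a countable family of finite subsets of $\mathbb Z$, identified with their indicators. Let $B_j$ be independent Bernoulli($p_j$) variables with $0<p_j<1/2$. Assume that the family $(e_j,p_j)$ is invariant under translation and that $\sum_{j:\,0\in e_j}p_j<\infty$. The *burst noise* is $R=\bigoplus_jB_je_j$. Single-point bursts give the channel of [18, Section 3].

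**Theorem 7** *For burst noise, $V(N_n,n)=o(n)$ whenever $\ln N_n=o(n)$. If only finitely many $e_j$ contain $0$, then $V(N,n)\le C\ln N$ for all $n$, where $C$ depends only on the noise.*

*Proof:* Fix $\eta>0$, or $\eta=0$ in the finite case. Choose a finite set of bursts containing $0$ such that the remaining bursts containing $0$ have total probability at most $\eta$. Let $\mathcal S$ be its translate by $t$. For some $k$ independent of $t$, all bursts in $\mathcal S$ lie after time $t-k$.

Weighting by $\rho_j=(p_j/(1-p_j))^{1-2B_j}$ has the same effect as flipping $B_j$. Hence, for each $\mathcal S'\subset\mathcal S$, Lemma 5 applies to the bounded variable $\prod_{j\in\mathcal S'}\rho_j$, with $\Delta=\bigoplus_{j\in\mathcal S'}e_j$. Each $\rho_j$ takes two distinct values, so these products span all functions of $(B_j)_{j\in\mathcal S}$. One such function is the parity, which differs from $R_t$ with probability at most $\eta$. Therefore

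$$\|D_tR_t\|^2\le C_\eta\,\iota(t-k,t)+2\eta.$$

Summing over $t$ and using (3) gives $V^{\rm f}\le C_\eta k\ln N+2\eta n$. Now use (5). □

## 4 Real-Valued Noise: The Colored Gaussian Channel

Write the nonsingular covariance as $\Sigma=AA^\top$, with $A$ lower triangular. Then $R=AW$, where $W$ is standard Gaussian. Put $U=A^{-1}X$ and $Z=A^{-1}Y=U+W$. The vectors $Z^t$ and $Y^t$ determine each other.

Let $h_{t,J}$ be row $t$ of $A$ with its entries outside $J$ set to zero. For $J=(a,b]$ we have $E[R_t\mid R^b]-E[R_t\mid R^a]=\langle h_{t,J},W\rangle$. Thus the $\kappa_i(J)$ are the eigenvalues of

$$K_J=\sum_{t>b}h_{t,J}h_{t,J}^\top.$$

### A. Regret and Noise Energy

Fix a prior, discard indices of probability zero, and let

$$\ell_t=\ln\frac{P(\Theta\mid Y^t)}{P(\Theta)}.$$

**Lemma 8** *For $\xi=\langle h,W\rangle$ and every $t$,*

$$\|D_t\xi\|^2=-E\big[(\xi^2-|h|^2)\,\ell_t\big].$$

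*Proof:* Coordinates of $W$ after time $t$ contribute to neither side, so assume that $h$ is supported on $[1,t]$. Let $p_i$ and $p$ be the densities of $Z^t$ given $\Theta=i$ and unconditionally. Then $\ell_t=\ell(\Theta,Z^t)$, where $\ell(i,\cdot)=\ln(p_i/p)$. This function has bounded first and second derivatives, because $U$ is bounded.

Differentiating the Gaussian mixtures gives $D_t\xi=-\partial_h\ell$. Differentiating $\sum_iP(\Theta=i)e^{\ell(i,z)}=1$ twice gives $E(\partial_h\ell)^2=-E\,\partial_h^2\ell$. Two Gaussian integrations by parts, with $(\Theta,U)$ fixed, give $E\,\partial_h^2\ell=E[(\xi^2-|h|^2)\ell]$. □

We record two estimates. Each of the nonnegative variables $-\ln P(\Theta)$ and $-\ln P(\Theta\mid Y^t)$ exceeds $u$ with probability at most $Ne^{-u}$. Hence

$$\|\ell_t\|\le2\ln N+3. \tag{6}$$

Next let $\lambda=\ell_t-\ell_s$ with $s\le t$, and let $\psi(u)=u-1+e^{-u}\ge0$. Since $E[e^{-\lambda}\mid Y^t]=1$, we have $E[\lambda\mid Y^t]=E[\psi(\lambda)\mid Y^t]\ge0$, and so $E\psi(\lambda)=\iota(s,t)$. Also $u^2\le e\psi(u)$ for $u\le1$, and $u\le e\psi(u)$ for $u\ge1$. Therefore

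$$E[\lambda^2;\lambda\le1]\le e\,\iota(s,t),\qquad E[\lambda;\lambda>1]\le e\,\iota(s,t). \tag{7}$$

### B. Stationary Noise: Achievability and Spectral Atoms

Let $\gamma_j=E[R_0R_j]$, $v=\gamma_0$, and $v_j=\operatorname{Var}E[R_j\mid R_s,\,s\le0]$. A spectral density is normalized so that its average is $v$. We use two classical facts (see [7, Chapters X and XII]).

* *Wiener's lemma.* If the spectral measure has no atoms, then $k^{-2}\sum_{s,t=1}^k\gamma_{s-t}^2\to0$.
* *The Kolmogorov–Szegő theorem.* Suppose that a density $S$ exists. If (1) holds, then $v_j\to0$. Otherwise the entire process is measurable with respect to $(R_s)_{s\le0}$.

*Proof of the positive parts of Theorem 1:* In both parts the spectral measure has infinite support, so $\Sigma$ is nonsingular. Divide $[1,n]$ into consecutive blocks of length $k$, the last possibly shorter. Let $s(t)$ be the time just before the block containing $t$. By (3), $\sum_t\iota(s(t),t)\le k\ln N$.

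Put $q_t=R_t^2-v$. Since $-q_t\le v$ and $\|q_t\|=\sqrt2\,v$, (7) gives

$$-E[q_t(\ell_t-\ell_s)]\le C\big(\iota(s,t)+\sqrt{\iota(s,t)}\big).$$

Lemma 8 and the Cauchy–Schwarz inequality yield

$$\sum_t\|D_tR_t\|^2\le C\big(k\ln N+\sqrt{nk\ln N}\big)+\Gamma,\qquad \Gamma=-\sum_tE[q_t\ell_{s(t)}].$$

For (a), apply Cauchy–Schwarz in each block and use (6):

$$\Gamma\le\lceil n/k\rceil(2\ln N+3)\Big(2\sum_{s,t=1}^k\gamma_{s-t}^2\Big)^{1/2}.$$

For (b), apply Lemma 8 at time $s(t)$, and note that $D_sR_t=D_sE[R_t\mid R^s]$:

$$\Gamma=\sum_t\|D_{s(t)}R_t\|^2\le\lceil n/k\rceil\sum_{j=1}^kv_j.$$

These bounds do not depend on the prior. Divide by $n$, let $n\to\infty$ and then $k\to\infty$, and use Lemma 4. □

*Proof of the negative part of Theorem 1(a):* An atom at $\omega$ gives $R_t=\zeta\cos\omega t+R'_t$, where $\zeta$ is a nondegenerate Gaussian independent of $R'$. Let $\Theta$ be a uniform sign and let $X_t=\Theta\cos\omega t$. The observations are functions of $(\Theta+\zeta,R')$, so

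$$V(2,n)\ge E\big[\operatorname{Var}(\Theta\mid\Theta+\zeta)\big]\sum_{t\le n}\cos^2\omega t.$$

The first factor is positive and the second is at least $n/2-O(1)$. □

### C. Necessity of the Kolmogorov–Szegő Condition

*Proof of the negative part of Theorem 1(b):* Assume that (1) fails. Let $\tilde R$ be an independent copy of the two-sided process $R$. For small $\epsilon>0$, let $O_t$ be the even integer nearest to $\epsilon\tilde R_t$, and set

$$X_t=\epsilon\tilde R_t-O_t\in[-1,1],\qquad Q_t=\operatorname{sign}X_t,\qquad Y'=Y+O=\epsilon\tilde R+R,$$

with $\operatorname{sign}0=1$. The process $Y'$ has density $(1+\epsilon^2)S$, so it is determined by its past.

Let $\mathcal A$ be the shift-invariant $\sigma$-field generated by the entire processes $Y'$ and $O$. By subadditivity,

$$\bar H:=\lim_kH(Q^k\mid\mathcal A)/k=\inf_kH(Q^k\mid\mathcal A)/k.$$

We will publish a hash of $Q$ at a rate slightly below $\bar H$, and let $\Theta$ supply the missing bits.

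*Step 1: $\bar H>0$ for small $\epsilon$.* The process $R''=(\tilde R-\epsilon R)/\sqrt{1+\epsilon^2}$ has density $S$ and is independent of $Y'$. As $\epsilon\to0$, $E[Q_0R''_0]\to\sqrt{2v/\pi}$. We may therefore assume that $E[Q_0R''_0]\ge\frac34\sqrt v$.

Choose $s_0$ so that $(S-s_0)_+$ has average at most $v/16$. On an extended probability space write $R''=R^{(1)}+R^{(2)}$. Here the summands are Gaussian, independent of each other and of $Y'$, with densities $\min\{S,s_0\}$ and $(S-s_0)_+$.

For $q\in\{\pm1\}^k$ put $\xi_q=\sum_{t=1}^kq_tR_t^{(1)}$. Each $\xi_q$ has variance at most $ks_0$, while $E\xi_{Q^k}\ge k\sqrt v/2$. For $u>0$, Jensen's inequality gives

$$uE\xi_{Q^k}-H(Q^k\mid Y')\le\ln E\sum_qP(Q^k=q\mid Y')e^{u\xi_q}\le u^2ks_0/2.$$

Optimizing over $u$ shows that $H(Q^k\mid Y')\ge kv/(8s_0)$ for every $k$. By the chain rule and stationarity,

$$H(Q^{jk}\mid Y')\le(jk+2r+1)H(O_0)+jH(Q^k\mid Y',O_{-r},\ldots,O_{k+r}).$$

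Divide by $jk$, and let $j\to\infty$ and then $r\to\infty$. This gives $\bar H\ge v/(8s_0)-H(O_0)$. Since $H(O_0)\to0$ as $\epsilon\to0$, we can fix $\epsilon$ so that $\bar H>0$.

Define $p_0\in(0,1/2)$ by $H_{\rm b}(p_0)=\bar H/2$, and choose $\eta>0$ with $P(|X_0|<\eta)\le p_0/2$. Now fix an arbitrary integer $m\ge2$, and let $\delta=\min\{\bar H/(12m),\,\eta p_0/12\}$.

*Step 2: the hash.* Choose a multiple $k_0$ of $m$ with $H(Q^{k_0}\mid\mathcal A)\le k_0(\bar H+\delta)$. The $m$ residue classes modulo $m$ in $[1,k_0]$ are translates of one another. Each therefore carries at least a fraction $1/m$ of this entropy. For each class $T$,

$$H(Q^{k_0}\mid\mathcal A,Q_{T\cap[1,k_0]})\le k_0(\bar H-\bar H/m+\delta).$$

The Gaussian pair $(R,\tilde R)$ is mixing. We may thus apply the ergodic theorem to the corresponding conditional log-probabilities of consecutive $k_0$-blocks. For every large multiple $k$ of $k_0$, with probability at least $1-\delta$, the word $Q^k$ lies in a list of at most $e^{k(\bar H-\bar H/m+2\delta)}$ words determined by $\mathcal A$ and $Q_{T\cap[1,k]}$. The list consists of the words for which the product of these conditional probabilities is at least $e^{-k(\bar H-\bar H/m+2\delta)}$.

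As in [4], assign the words at random to $\lfloor e^{k(\bar H-\bar H/m+3\delta)}\rfloor$ bins. The probability that $Q^k$ shares its bin with another word in one of the $m$ lists is at most $2me^{-k\delta}$. Hence there are $k\ge1/\delta$ and a fixed binning $\chi$ with the following property. For every class $T$, the word $Q^k$ can be recovered from $\chi(Q^k)$, $Q_{T\cap[1,k]}$ and $\mathcal A$ with error probability at most $2\delta$.

Let $n$ be a multiple of $k$. Let $G$ list the bins of the $n/k$ consecutive blocks of $Q^n$, and take

$$\Omega=(O,G),\qquad\Theta=(Q_m,Q_{2m},\ldots,Q_n).$$

The triple $(\Omega,\Theta,X^n)$ is a function of $\tilde R$, so it is independent of the noise.

*Step 3: with $\Theta$, the signs are known in advance.* Because $Y'$ is determined by its past, the fields $\sigma(O,Y'_{-r},\ldots,Y'_0)$ increase to $\mathcal A$. By martingale convergence, for some finite $r$ we may replace $\mathcal A$ by this field in Step 2, at the cost of raising the error to $3\delta$. Apply this to each block that begins after time $r+1$, and recall that $Y'=Y+O$. For all but $O(1)$ times $t$, we obtain a sign $\hat Q_t$, determined by $(\Omega,\Theta,Y^{t-1})$, with $P(\hat Q_t\ne Q_t)\le3\delta$.

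*Step 4: without $\Theta$, they are not.* Counting bins gives $H(Q^n\mid\mathcal A,G)\ge n(\bar H/m-3\delta)$. For each class $T$, Fano's inequality in each block gives $H(Q^n\mid\mathcal A,G,Q_{T\cap[1,n]})\le3\delta n$. Therefore

$$\sum_{t\in T\cap[1,n]}H(Q_t\mid\mathcal A,G)\ge n(\bar H/m-6\delta).$$

Summing over the classes gives $\sum_{t\le n}H(Q_t\mid\mathcal A,G)\ge n\bar H/2$.

Let $\bar X_t=E[X_t\mid\Omega,Y^{t-1}]$ and $\bar Q_t=\operatorname{sign}\bar X_t$. These are determined by $(\mathcal A,G)$. By Fano's inequality and concavity, $n^{-1}\sum_tP(\bar Q_t\ne Q_t)\ge p_0$. Hence

$$\frac1n\sum_tE\big[|X_t|;\ \bar Q_t\ne Q_t\big]\ge\eta p_0/2.$$

*Step 5: the regret.* The variable $f_t=-\bar Q_t\mathbf 1\{\hat Q_t\ne\bar Q_t\}$ is determined by $(\Omega,\Theta,Y^{t-1})$. It satisfies $|f_t|\le1$ and $f_t\bar X_t\le0$. Consequently

$$\|D_{t-1}X_t\|\ge E[f_t(X_t-\bar X_t)]\ge E\big[|X_t|;\ \bar Q_t\ne Q_t\big]-3\delta.$$

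Average over $t$, and use Cauchy–Schwarz and Lemma 4. For general $n$, ignore the final incomplete block. We obtain

$$\liminf_n\frac{V(\lceil2^{n/m}\rceil,n)}n\ge\Big(\frac{\eta p_0}4\Big)^2.$$

The right side does not depend on $m$. Letting $m$ grow sufficiently slowly with $n$ completes the proof. □

### D. The Upper Bound for an Arbitrary Covariance

In this subsection and the next, the hypotheses of Theorem 2 hold and $\Lambda=\ln n$. For a positive semidefinite matrix $K$, let $q_K=W^\top KW-\operatorname{tr}K$, and let $\|K\|_F$ be the Frobenius norm. The next two lemmas are proved in Appendix B. In both, $K$ is supported on $(a,b]\times(a,b]$ and $b\le t\le n$.

**Lemma 9** $\ \|D_tq_K\|\le C\Lambda^3\|K\|_F\sqrt{\iota(a,t)+n^{-2}}$.

**Lemma 10** *For $a\le s\le t$,*

$$|E[q_K(\ell_t-\ell_s)]|\le C\Lambda^3\|K\|_F\sqrt{\big(\iota(s,t)+n^{-2}\big)\big(\iota(a,t)+n^{-2}\big)}.$$

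The main difficulty is that the noise in one block affects many later times, each with a different conditioning. The following lemma charges the information only once for all of them.

**Lemma 11** *Let $a<b<b'\le n$. Let $h_t$, $b<t\le b'$, be vectors supported on $(a,b]$, and let $K=\sum_th_th_t^\top$. Then*

$$\sum_{b<t\le b'}\|D_t\langle h_t,W\rangle\|^2\le C\Lambda^4\|K\|_F\big(\iota(a,b')+1/n\big).$$

*Proof:* The variable $q_{h_th_t^\top}$ is centered and independent of $\ell_a$. By Lemma 8, the left side equals

$$-E[q_K(\ell_b-\ell_a)]-\sum_tE[q_{h_th_t^\top}(\ell_t-\ell_b)].$$

Lemma 10 bounds the first term. For the second, use the binary expansion of $t-b$ to split $(b,t]$ into intervals

$$T=(b+2^{r+1}j,\ b+2^{r+1}j+2^r],$$

at most one for each $r$. Split $\ell_t-\ell_b$ into the corresponding increments.

Fix $r$. The intervals $T$ that occur are disjoint and lie in $(b,b']$. Let $K_T$ be the sum of $h_th_t^\top$ over the times $t$ that use $T$. Then $\sum_TK_T\preceq K$ and $\operatorname{tr}(K_TK_{T'})\ge0$, so $\sum_T\|K_T\|_F^2\le\|K\|_F^2$. By Lemma 10 and Cauchy–Schwarz, this value of $r$ contributes at most

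$$C\Lambda^3\sqrt{\iota(a,b')+n^{-2}}\ \sum_T\|K_T\|_F\sqrt{\iota(T)+n^{-2}}\ \le\ C\Lambda^3\|K\|_F\big(\iota(a,b')+1/n\big),$$

where $\iota((s,t])$ means $\iota(s,t)$. There are at most $C\Lambda$ values of $r$. □

*Proof of the upper bound in Theorem 2:* At *level* $r\ge0$, take the intervals $J=(a,b]$ with $a$ a multiple of $2^{r+1}$ and $b=a+2^r<n$. Put $b'=\min\{b+2^r,n\}$. Each pair $s<t$ satisfies $s\in(a,b]$ and $t\in(b,b']$ for exactly one interval at exactly one level. Thus

$$A=A^{\rm diag}+\sum_rA^{(r)}, \tag{8}$$

where $A^{(r)}$ consists of the blocks $(b,b']\times(a,b]$ of level $r$. There are at most $C\Lambda$ levels.

For the diagonal part, Lemmas 8 and 10 give $\|D_tW_t\|^2\le C\Lambda^3(\iota(t-1,t)+n^{-2})$. Hence $\sum_t\|D_t(A_{tt}W_t)\|^2\le C\Lambda^3M$.

Now fix a level and put $u_J=(\iota(a,b')+1/n)/3$. The intervals $(a,b']$ are disjoint, so $\sum_Ju_J\le(\ln N+1)/3\le M$. For any $d\ge0$, split $h_{t,J}$ into its projection on the top $d$ eigenvectors of $K_J$ and a remainder. Use the contraction property of $D_t$ on the projection, and Lemma 11 on the remainder. This gives

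$$\mathcal E_J:=\sum_{b<t\le b'}\|D_t\langle h_{t,J},W\rangle\|^2\le2\sum_{i\le d}\kappa_i(J)+C\Lambda^4u_J\Big(\sum_{i>d}\kappa_i(J)^2\Big)^{1/2}.$$

For $m\ge1$, definition (2) implies $\sum_{i\le m^2}\kappa_i(J)\le\phi_J(m)$. It also implies $\kappa_i(J)\le\phi_J(m)/(m\sqrt i)$ for $i\ge m^2$, and therefore

$$m\Big(\sum_{i\ge m^2}\kappa_i(J)^2\Big)^{1/2}\le C\sqrt\Lambda\,\phi_J(m).$$

If $u_J\ge1$, take $m_J=\lfloor u_J\rfloor$ and $d=m_J^2$. Then $\mathcal E_J\le C\Lambda^{9/2}\phi_J(m_J)$, and these $m_J$ sum to at most $M$.

If $u_J<1$, take $d=0$. Then $\mathcal E_J\le C\Lambda^{9/2}u_J\phi_J(1)$. These weights $u_J$ lie in $[0,1]$ and sum to at most $M$. Hence $\sum u_J\phi_J(1)$ is at most the sum of the $M$ largest values $\phi_J(1)$, which is at most $\Psi_n(M)$.

Each level therefore contributes at most $C\Lambda^{9/2}\Psi_n(M)$. By (8) and the triangle inequality, $\sum_t\|D_tR_t\|^2\le C\Lambda^{13/2}\Psi_n(M)$. Lemma 4 completes the proof. □

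### E. The Lower Bound for an Arbitrary Covariance

The next lemma, proved in Appendix C, gives the value of $m$ bits of advice about a random code near its threshold.

**Lemma 12** *For integers $d,m\ge1$ and $0<\epsilon\le1$, there is a triple $(\Omega,\Theta,U)$ with the following properties. The index $\Theta$ takes $2^m$ values, and $U$ is uniform on $\{\pm\epsilon\}^d$. If $Z=U+W$ with independent standard Gaussian $W$, then*

$$\Xi=E[U\mid\Omega,\Theta,Z]-E[U\mid\Omega,Z]$$

*satisfies $E[\Xi\Xi^\top]\succeq c\epsilon^2\min\{1,m/\sqrt d\}\,\mathrm{Id}$, for an absolute constant $c>0$.*

*Proof of the lower bound in Theorem 2:* First let $\Theta=(X_1,\ldots,X_M)$ consist of independent uniform signs, with the remaining $X_t$ equal to zero. By (4), $V\ge M\ge1$.

Next choose intervals $J$ and integers $m_J$ and $d_J\le|J|$ attaining the maxima in (2). Let $\epsilon^{-2}=12\sigma^2\Lambda$. Independently for each $J$, take the triple of Lemma 12 with parameters $d_J,m_J$. Use the coordinates of its vector as the coefficients of $U_J\in\mathbb R^J$ along the top $d_J$ eigenvectors of $K_J$. Let $U=\sum_JU_J$ and $X=AU$. Let $\Omega$ and $\Theta$ collect the variables of all the intervals. Then $\Theta$ takes at most $2^M\le N$ values.

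We have $D_{t-1}X_t=\sum_J\langle h_{t,J},D_{t-1}U_J\rangle$, and the summands are independent and centered. If $J$ ends before $t$, then $D_{t-1}U_J$ is the vector $\Xi_J$ of Lemma 12, placed along the same eigenvectors. Hence

$$\sum_t\|D_{t-1}X_t\|^2\ge\sum_JE[\Xi_J^\top K_J\Xi_J]\ge c\epsilon^2\big(\Psi_n(M)-M\big). \tag{9}$$

It remains to enforce $|X_t|\le1$. Each $X_t$ is a weighted sum of at most $n$ independent signs, with variance at most $\epsilon^2\sigma^2$. Thus $|X_t|\le\sqrt n$ always, and Hoeffding's inequality gives $P(\max_t|X_t|>1)\le2n^{-5}$. Replace $X$ by zero on this event.

The left side of (9) is a signed sum of $2n$ minimum mean square errors. Each changes by at most $4n\cdot2n^{-5}$, so the total change is less than 1. Therefore $V\ge c\epsilon^2(\Psi_n(M)-M)-1$. Together with $V\ge M\ge1$, this proves the bound. □

### F. Four Examples

*Proof of Corollary 3:* By Theorem 2, it suffices to estimate $\Psi_n(M)$.

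*Items 1 and 2.* Given a family of intervals, let $b(t)$ be its last right endpoint before $t$. Since $\phi_J(m)\le\operatorname{tr}K_J$,

$$\sum_J\phi_J(m_J)\le\sum_t\operatorname{Var}E[R_t\mid R^{b(t)}]\le\sum_tv_{t-b(t)},$$

where the sums run over the times for which $b(t)$ exists. There are at most $M$ endpoints, and $v_j\le\sum_{k\ge j}a_k^2$ for a one-sided moving average. In item 1 the bound is at most $M\sum_kka_k^2$, which proves the claim.

In item 2, $a_k\asymp k^{\alpha/2-1}$ and $\gamma_j\asymp j^{\alpha-1}$ [3, Section 13.2]. Thus $v_j\le Cj^{\alpha-1}$, and concavity gives $\Psi_n(M)\le Cn^\alpha M^{1-\alpha}$.

For the reverse inequality, let $\|A\|_{(M)}$ be the Euclidean norm of the $M$ largest singular values of $A$. This is a matrix norm. The $M$ largest singular values of $A^{(r)}$ are distributed among its blocks, say $m_J$ in block $J$. Hence $\|A^{(r)}\|_{(M)}^2\le\sum_J\phi_J(m_J)\le\Psi_n(M)$, and (8) gives $\|A\|_{(M)}^2\le C\Lambda^2\Psi_n(M)$. The left side is the sum of the $M$ largest eigenvalues of $\Sigma$. Testing $\Sigma$ on the normalized indicators of $M$ disjoint intervals of length $\lfloor n/M\rfloor$ shows that it is at least $cM(n/M)^\alpha$.

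*Item 3.* Every $\kappa_i(J)$ is at most $\sup S$, and $K_J$ has rank at most $|J|$. Hence $\phi_J(m)\le C\min\{|J|,m\sqrt n\}$, which gives the upper bound.

The spectrum lies in a proper closed arc of the unit circle. By Runge's theorem there is a polynomial $f$, of some degree $k$, with $f(0)=1$ and $|f|\le1/8$ on that arc. The polynomial

$$g_j=\sum_{i=j}^{2j}\binom{2j}i(1-f)^if^{2j-i}$$

is divisible by $z^j$, has degree at most $2jk$, and satisfies $|1-g_j|\le(9/16)^j$ on the arc. The real parts of its coefficients predict $R_t$ from $R_{t-2jk},\ldots,R_{t-j}$ with mean square error at most $v/2$.

Take $b=\lfloor n/2\rfloor$ and $J=(0,b]$. Then $\operatorname{Var}E[R_{b+j}\mid R^b]\ge v/2$ for $1\le j\le b/(2k)$. So $\operatorname{tr}K_J\ge cn$, and $\phi_J(M)\ge c\min\{n,M\sqrt n\}$.

*Item 4.* The residue classes modulo $k$ are independent first-order moving averages. The only nonzero entries of $A$ are $A_{tt}$ and $A_{t+k,t}$, with $A_{tt}^2\in[1,5/4]$ and $A_{t+k,t}=1/(2A_{tt})$. For $J=(a,b]$, the matrix $K_J$ is therefore diagonal. Its entry at $s\in J$ lies in $[1/5,1/4]$ if $b<s+k\le n$, and is zero otherwise.

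It follows that $\phi_J(m)\le\min\{|J|,m\sqrt k\}$, which gives the upper bound. Conversely, $[1,n-k]$ contains at least $n/(4k)$ disjoint intervals of length $k$. Each has $\phi_J(m)\ge m\sqrt k/10$ for $m\le\lceil\sqrt k\rceil$. Distributing the $M$ bits among them gives $\Psi_n(M)\ge c\min\{n,M\sqrt k\}$. □

## 5 Conclusion

Universal prediction and filtering do not require independent noise or conditionally unbiased loss estimates. For stationary Gaussian noise, their limits are set by ergodicity and by the Kolmogorov–Szegő condition. For a general covariance, the regret is governed by how much each block of noise reveals about later noise.

The predictors obtained here depend on the horizon and come from a minimax argument, so we make no claim of computational efficiency. The converses use real-valued signals and need not hold for binary ones. The logarithmic gap in Theorem 2 remains open, as does the analogue of Theorem 1(b) for spectra with a singular continuous part.

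## Appendix A

*Proof of Lemma 4:* Given a prior, take the experts $F^i_t=E[X_t\mid\Theta=i,Y^{t-1}]$. The worst-case regret of any $P$ is at least $E[L_P(X^n)-L_{F^\Theta}(X^n)]$. By orthogonality, this is at least $\sum_t\|D_{t-1}X_t\|^2$. If there is a public variable, apply this conditionally on $\Omega$ and average.

Conversely, fix the experts and a finite set of clean sequences. The finitely many functions $P\mapsto L_P(x^n)-L_{F^i}(x^n)$ are convex on the convex set of predictors. By the separating hyperplane theorem,

$$\inf_P\max_{i,x^n}\big[L_P(x^n)-L_{F^i}(x^n)\big]=\max_{\rm priors}\ \inf_PE\big[L_P(X^n)-L_{F^\Theta}(X^n)\big].$$

The choice $P_t=E[X_t\mid Y^{t-1}]$ bounds the right side by the supremum in (4). This settles the binary case.

In the nonsingular Gaussian case, the law of $Y^n$ is uniformly continuous in $x^n$ in total variation, and the loss is bounded and Lipschitz. The functions $L_P(\cdot)$ are therefore equicontinuous over all $P$. Taking finer and finer nets extends the bound to $[-1,1]^n$. The proof for filtering is the same.

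For (5), put $f_t=E[X_t\mid Y^t]\in[-1,1]$. Then

$$D_{t-1}X_t=E[D_tX_t\mid\Theta,Y^{t-1}]+D_{t-1}f_t.$$

Pinsker's inequality gives $\|D_{t-1}f_t\|^2\le2\iota(t-1,t)$. Square, sum over $t$, and use (3). □

*Proof of Lemma 5:* Let $\mu$ be the law of $(\Theta,Y^t)$, and let $\nu(i,dy)=P(\Theta=i\mid y^s)P(Y^t\in dy)$. Then $D(\mu\|\nu)=\iota(s,t)=:\iota$. Put $f=E[\rho\mid\Theta,Y^t]$ and $g=E[\rho\mid Y^t]$, so that $D_t\rho=f-g$.

Adding $\Delta$ to the observations maps $\mu$ to $f\mu$. It leaves $y^s$ unchanged, so it maps $\nu$ to $g\nu$. Identify measures with their densities. Squared Hellinger distance is at most relative entropy, so by data processing both $\sqrt\mu-\sqrt\nu$ and $\sqrt{f\mu}-\sqrt{g\nu}$ have $L^2$ norm at most $\sqrt\iota$.

On the set where $f,g\le\beta$,

$$|f-g|\sqrt\mu\le2\sqrt\beta\,\Big(\big|\sqrt{f\mu}-\sqrt{g\nu}\big|+\sqrt\beta\,\big|\sqrt\mu-\sqrt\nu\big|\Big).$$

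This set contributes at most $16\beta^2\iota$ to $E(f-g)^2$. On its complement, $(f-g)^2\le\beta^{2-p}(f^p+g^p)$, and Jensen's inequality bounds the contribution by $2\beta^{2-p}E\rho^p$. The complement is null if $\rho\le\beta$. □

## Appendix B

Normalize $\|K\|_F=1$, write $q=q_K$, and let $p=2+\lceil2\Lambda\rceil$.

*Proof of Lemma 9:* Let $\kappa_i$ be the eigenvalues of $K$, and let $w_i$ be the coordinates of $W$ in its eigenbasis. Let $\Delta=AG$, where $G$ is an independent $N(0,\tau K)$ vector. Then $\Delta$ vanishes up to time $a$, and Lemma 5 applies to

$$\rho_\tau=\prod_i(1+\tau\kappa_i)^{-1/2}\exp\frac{\tau\kappa_iw_i^2}{2(1+\tau\kappa_i)}.$$

For $0\le\tau\le1/(2p)$,

$$E\rho_\tau^p=\prod_i(1+\tau\kappa_i)^{-(p-1)/2}\big(1-(p-1)\tau\kappa_i\big)^{-1/2}\le e^{p^2\tau^2}\le2.$$

Taking $\beta=e$ in Lemma 5 gives $\|D_t\rho_\tau\|^2\le16e^2\iota(a,t)+4n^{-2}$ on this range.

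The $i$-th factor of $\rho_\tau$ has the Hermite expansion $\sum_j(\tau\kappa_i)^j\mathrm{He}_{2j}(w_i)/(2^jj!)$. The polynomials $\mathrm{He}_{2j}/(2^jj!)$ are orthogonal, with squared norms $\binom{2j}j4^{-j}\le1$. Hence $\rho_\tau=\sum_j\tau^jc_j$ in $L^2$, where $c_1=q/2$ and $\|c_j\|^2\le(\sum_i\kappa_i^2)^j=1$. The terms with $j>p$ have total norm at most $2\tau^{p+1}\le1/n$.

The $L^2$-valued polynomial $\sum_{j\le p}\tau^jD_tc_j$ therefore has norm at most $C\sqrt{\iota(a,t)+n^{-2}}$ on $[0,1/(2p)]$. Markov's inequality states that a real polynomial $f$ of degree at most $p$ satisfies $\max|f'|\le(2p^2/l)\max|f|$ on an interval of length $l$. Applying it to inner products with unit vectors shows that the derivative at zero, $D_tq/2$, has norm at most $Cp^3\sqrt{\iota(a,t)+n^{-2}}$. □

*Proof of Lemma 10:* Let $\lambda=\ell_t-\ell_s$, $\zeta_1=E[\lambda\mid Y^t]$ and $\zeta_2=\lambda\mathbf 1\{\lambda>1\}$. Since $\lambda$ is a function of $(\Theta,Y^t)$,

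$$E[q\lambda]=E\big[E[q\mid Y^t]\,\zeta_1\big]+E[(D_tq)\zeta_2]+E[(D_tq)\lambda;\ \lambda\le1].$$

The last term satisfies the claimed bound by Cauchy–Schwarz, (7) and Lemma 9.

Both $\zeta_i$ are nonnegative, with $E\zeta_i\le e\,\iota(s,t)$. By (6) and $N\le2^n$, we also have $\|\zeta_i\|\le Cn$. With $p'=p/(p-1)$, interpolation gives

$$\|\zeta_i\|_{p'}\le(E\zeta_i)^{1-2/p}\|\zeta_i\|^{2/p}\le(E\zeta_i+n^{-2})(Cn^3)^{2/p}\le C\big(\iota(s,t)+n^{-2}\big).$$

Gaussian hypercontractivity gives $\|q\|_p\le(p-1)\|q\|=\sqrt2(p-1)$. Thus $E[q\mid Y^t]$ and $D_tq$ have $L^p$ norm at most $Cp$. By Hölder's inequality, the first two terms are at most $C\Lambda(\iota(s,t)+n^{-2})$ in absolute value. This suffices, since $\iota(s,t)\le\iota(a,t)$. □

## Appendix C

*Proof of Lemma 12:* Let $\Omega$ be a codebook of $2^j$ independent uniform words in $\{\pm\epsilon\}^d$, and let $U$ be a uniformly chosen entry. Put

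$$e_j=\epsilon^{-2}E\big(U_1-E[U_1\mid\Omega,Z]\big)^2,$$

so that $e_0=0$. Now use $2^{j+m}$ words, and let $\Theta$ be the first $m$ bits of the chosen index. By orthogonality, $E\Xi_1^2=\epsilon^2(e_{j+m}-e_j)$. The construction is invariant under permutations and sign changes of the coordinates, so $E[\Xi\Xi^\top]$ is this multiple of the identity. It remains to find $j$ with $e_{j+m}-e_j\ge c\min\{1,m/\sqrt d\}$.

We use two standard bounds for a random code of $k$ independent words, sent over a channel with information density $\imath$. For every $u>0$:

* Threshold decoding has expected error probability at most $P(\imath\le\ln k+u)+e^{-u}$ (Shannon's bound, see [14]).
* The expected total variation distance between the output law of the code and the output law of the input distribution is at most $P(\imath>\ln k-u)+\frac12e^{-u/2}$ (soft covering, [9] and [5, Section VII]).

The channel $U\to(Z_2,\ldots,Z_d)$ has information density

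$$\imath=\sum_{i=2}^d\ln\frac2{1+e^{-2U_iZ_i}}.$$

The summands are $2\epsilon$-Lipschitz functions of independent standard Gaussians, so $\operatorname{Var}\imath\le4d$. The first bound gives

$$e_j\le4\big[P(\imath\le j\ln2+u)+e^{-u}\big].$$

The channel $U\to(U_1,Z)$ has information density $\imath+\ln2$. Let $e_*>0$ be the minimum mean square error of a uniform sign in standard Gaussian noise. If $U$ is uniform on the whole cube, every estimate of $U_1/\epsilon$ from $Z$ has error at least $e_*$, because $\epsilon\le1$. Estimates in $[-1,1]$ have squared error at most 4, so the second bound gives

$$e_j\ge e_*-4\big[P(\imath>(j-1)\ln2-u)+\tfrac12e^{-u/2}\big].$$

Take $u$ to be a large absolute constant and apply Chebyshev's inequality. For an absolute constant $C_0$, we obtain $e_j\le e_*/4$ if $j=0$ or $j\ln2\le E\imath-C_0\sqrt d$. Likewise $e_j\ge3e_*/4$ if $j\ln2\ge E\imath+C_0\sqrt d$. Starting from the largest $j$ of the first kind, at most $\lceil C\sqrt d/m\rceil$ steps of size $m$ reach a $j$ of the second kind. One of these steps increases $e_j$ by at least $c\min\{1,m/\sqrt d\}$. □

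## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A Stochastic View of Optimal Regret through Minimax Duality," *Proc. COLT*, 2009.

[2] A. Bhatt and V. Kostina, "Prediction with Noisy Expert Advice," *Proc. ISIT*, 2024.

[3] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer, 1991.

[4] T. M. Cover, "A Proof of the Data Compression Theorem of Slepian and Wolf for Ergodic Sources," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[5] P. Cuff, "Distributed Channel Synthesis," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[6] A. S. Dalalyan and J. Salmon, "Sharp Oracle Inequalities for Aggregation of Affine Estimators," *Ann. Statist.*, vol. 40, 2012.

[7] J. L. Doob, *Stochastic Processes*, Wiley, 1953.

[8] D. Garber and E. Hazan, "Universal MMSE Filtering with Logarithmic Adaptive Regret," arXiv:1111.1136, 2011.

[9] M. Hayashi, "General Nonasymptotic and Asymptotic Formulas in Channel Resolvability and Identification Capacity and Their Application to the Wiretap Channel," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

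[10] T. Lattimore and C. Szepesvári, "An Information-Theoretic Approach to Minimax Regret in Partial Monitoring," *Proc. COLT*, 2019.

[11] N. Merhav, D. Guo, and S. Shamai, "Statistical Physics of Signal Estimation in Gaussian Noise: Theory and Examples of Phase Transitions," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[12] T. Moon and T. Weissman, "Universal FIR MMSE Filtering," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[13] E. Ordentlich, "Denoising as Well as the Best of Any Two Denoisers," arXiv:2007.05905, 2020.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel Coding Rate in the Finite Blocklength Regime," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[15] A. Resler and Y. Mansour, "Adversarial Online Learning with Noise," arXiv:1810.09346, 2018.

[16] D. Russo and B. Van Roy, "An Information-Theoretic Analysis of Thompson Sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

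[17] S. Verdú, "Mismatched Estimation and Relative Entropy," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[18] T. Weissman and N. Merhav, "Universal Prediction of Individual Binary Sequences in the Presence of Noise," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[19] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal Filtering via Prediction," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[20] P. Yan, J. Jeong, N. Sagan, and T. Weissman, "Universal Discrete Filtering with Lookahead or Delay," arXiv:2501.10609, 2025.

[21] R. Zhang and T. Weissman, "Discrete Denoising for Channels with Memory," *Commun. Inform. Syst.*, vol. 5, 2005.
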